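# Anti-Concentration of Maxima under Low-Rank Dependence: A Threshold at Rank Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an arbitrary copula, the concentration function of the maximum of $d$ identically distributed variables can grow linearly in $d$. We determine how far this improves when the covariance matrix has bounded rank. With Gaussian margins, the general upper bound of Cattaneo, Masini and Underwood is attained exactly in rank four on every interval $(x,x+\varepsilon]$ with $0<d\varepsilon\le x/2$. In rank at most three, a bound independent of $d$ holds for every copula. For compactly supported, Lipschitz, piecewise $C^1$ marginal densities, we find the worst-case rate in every rank. If the density is also symmetric and unimodal, the rate is $\min\{d\varepsilon,\varepsilon^\alpha\}$ with $\alpha=1,\frac12,\frac14,0$ in ranks $1,2,3,\ge4$, up to logarithms in rank three. Gaussian margins have the same rates outside rank three; in rank three we bound the exponent between $\frac16$ and $\frac14$.

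**Keywords:** Anti-concentration; copulas; factor models; Cramér–Wold theorem; tomography.

**MSC:** Primary 60E15; Secondary 62H05, 44A12.

## 1 Introduction

Let $X_1,\dots,X_d$ have a common distribution function $F$, and put $M:=\max_{i\in[d]}X_i$. Cattaneo, Masini and Underwood (2025, Theorem 1) proved that

$$
\mathbb P(x<M\le x+\varepsilon)\le\bigl\{d\bigl(F(x+\varepsilon)-F(x)\bigr)\bigr\}\wedge F(x+\varepsilon),\tag{1}
$$

and that some copula gives equality. They obtained better bounds for copulas with a convex diagonal section, and applied these to factor models.

For jointly Gaussian vectors, factor structure alone removes the dependence on $d$. With standard margins, Nazarov's (2003) bound of order $\varepsilon\sqrt{\log d}$ can be replaced by one in terms of the expected maximum (Chernozhukov, Chetverikov and Kato, 2015). The sharp form $\varepsilon\,\mathbb E[M_+]$ is given by Chernozhukov and Koike (2026), and is at most $\varepsilon\sqrt m$ when the covariance has rank $m$. These results use the joint law.

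We ask what low rank gives when only the margins are known. As far as we are aware, (1) is the best previous bound in this setting, even in rank two. The table lists the exponent $\alpha$ for which the worst case, over all copulas and locations $x$, is $(d\varepsilon)\wedge\varepsilon^\alpha$. Its first three rows assume a compactly supported, Lipschitz, piecewise $C^1$ density. Starred entries hold up to powers of $\log(1/\varepsilon)$, and the others up to constants depending on $F$.

| Marginal law | Rank 1 | Rank 2 | Rank 3 | Rank $\ge4$ |
|---|---|---|---|---|
| Symmetric unimodal | $1$ | $1/2$ | $1/4\,^*$ | $0$ |
| Any other margin of a rotation-invariant planar law | $1$ | $1/2$ | $1/2$ | $0$ |
| All remaining laws | $1$ | $1$ | $1/2$ | $0$ |
| Gaussian | $1$ | $1/2$ | in $[1/6,1/4]\,^*$ | $0$ |

The problem is one of tomography: it concerns measures on $\mathbb R^m$ with $d$ prescribed projections. We borrow two ideas from that subject. The first is that alternate vertices of a regular polygon have the same projections in many directions (Rényi, 1952; Heppes, 1956). The second is that projections determine moments unless their directions lie on an algebraic hypersurface (Cuesta-Albertos, Fraiman and Ransford, 2007). The related principle that finitely many projections nearly determine the low frequencies goes back to Logan (1975). Here we must control the mass of a much thinner set than those frequencies resolve, and the set itself depends on the directions.

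Section 2 treats rank four and higher, and Section 3 treats the lower ranks. Section 4 gives a consequence for inference based on couplings. Proofs are in Section 5, and Section 6 concludes.

### 1.1 Notation

Throughout, $F$ has mean zero, unit variance and density $f$, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $F$. We write $[d]:=\{1,\dots,d\}$ and $e_\theta:=(\cos\theta,\sin\theta)$. The projection of a signed measure on a vector $a$ is its image under $w\mapsto\langle a,w\rangle$.

### 1.2 Preliminary results

**Definition 1.** Let $\mathcal P_{d,m}(F)$ be the set of laws on $\mathbb R^d$ with all margins equal to $F$ and covariance matrix of rank at most $m$. Put

$$
Q_m(d,\varepsilon):=\sup_{\mathbb P\in\mathcal P_{d,m}(F)}\ \sup_{x\in\mathbb R}\ \mathbb P(x<M\le x+\varepsilon).
$$

Every such law has a representation

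$$
X_i=\langle a_i,W\rangle,\qquad W\in\mathbb R^m,\quad \mathbb E[WW^{\mathsf T}]=I_m,\quad |a_i|=1,\tag{2}
$$

where we pad $W$ with independent Gaussian coordinates if the rank is less than $m$. We write $A:=\{a_1,\dots,a_d\}$. Conversely, any linear image of a vector in $\mathbb R^m$ has rank at most $m$.

The function $Q_m(d,\varepsilon)$ is non-decreasing in $m$, $d$ and $\varepsilon$. If $f$ is bounded and $\varepsilon\le1/2$, then (1) and subdivision of intervals give

$$
c\varepsilon\le Q_m(d,\varepsilon)\le Cd\varepsilon,\qquad
Q_m(d,\varepsilon)\ge\frac{\varepsilon}{2\varepsilon'}\,Q_m(d,\varepsilon')\quad\text{for }\varepsilon'\ge\varepsilon.\tag{3}
$$

**Definition 2.** We call $F$ *regular* if $f$ is compactly supported, Lipschitz on $\mathbb R$, and $C^1$ outside a finite set. We call $F$ *$m$-spherical* if it is a one-dimensional margin of a rotation-invariant law $\gamma_m$ on $\mathbb R^m$.

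**Lemma 1.** *Let $F$ be regular or equal to $\Phi$. Then $F$ is 3-spherical if and only if it is symmetric and unimodal, and in that case $\gamma_3$ has density $-f'(|w|)/(2\pi|w|)$. If $F$ is $m$-spherical with $m\in\{2,3\}$, then $\gamma_m$ has a density bounded away from zero on some shell $\{r_1\le|w|\le r_2\}$ with $0<r_1<r_2$.*

Let $\deg A$ be the least degree of a non-zero homogeneous polynomial vanishing on $A$.

**Lemma 2.** *Let $F$ be regular or equal to $\Phi$, and let $m\in\{2,3\}$ in (2).*

*(i) If $\deg A>2n$, then $\mathbb E[\langle u,W\rangle^k]=\mathbb E[X_1^k]$ for all unit vectors $u$ and all $k\le n$.*

*(ii) If $F$ is not $m$-spherical, then $\deg A\le C$.*

## 2 Lower bounds in rank four

**Theorem 1.** *Let $x\in\mathbb R$ and $h,\varepsilon>0$ satisfy $4d\varepsilon\le h$, and put $f_*(t):=\inf_{[x-h,t]}f$. There is $\mathbb P\in\mathcal P_{d,4}(F)$ with*

$$
\mathbb P(x<M\le x+\varepsilon)\ge d\int_x^{x+\varepsilon}f_*(t)\,\mathrm dt .
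$$

*Consequently, if $F$ is regular or equal to $\Phi$, then $Q_m(d,\varepsilon)\asymp(d\varepsilon)\wedge1$ for all $m\ge4$, $d\in\mathbb N$ and $\varepsilon\in(0,1/2]$.*

**Example 1** (Gaussian margins). Take $F=\Phi$, $x>0$ and $h=2x$. Then $f_*=f$ on $[x,\infty)$. Whenever $d\varepsilon\le x/2$, Theorem 1 and (1) therefore give

$$
\max_{\mathbb P\in\mathcal P_{d,4}(\Phi)}\mathbb P(x<M\le x+\varepsilon)=d\bigl(\Phi(x+\varepsilon)-\Phi(x)\bigr).
$$

By (2), these vectors satisfy $\mathbb E\max_i|X_i|\le\mathbb E|W|\le2$. Thus Gaussian margins, bounded rank and a bounded expected maximum together allow no improvement of (1) in this range.

## 3 Anti-concentration inequalities in rank at most three

**Theorem 2.** *Let $F$ be regular or equal to $\Phi$, and let $d\in\mathbb N$ and $\varepsilon\in(0,1/2]$. Then $Q_1(d,\varepsilon)\asymp\varepsilon$, and*

$$
Q_2(d,\varepsilon)\asymp\begin{cases}(d\varepsilon)\wedge\sqrt\varepsilon&\text{if $F$ is 2-spherical},\\ \varepsilon&\text{otherwise.}\end{cases}
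$$

Our main result concerns the critical rank.

**Theorem 3.** *Let $d\in\mathbb N$, $\varepsilon\in(0,1/2]$ and $L:=\log(1/\varepsilon)$.*

*(i) If $F$ is regular, symmetric and unimodal, then*

$$
cL^{-2}\bigl\{(d\varepsilon)\wedge\varepsilon^{1/4}\bigr\}\le Q_3(d,\varepsilon)\le C\bigl\{(d\varepsilon)\wedge(\varepsilon^{1/4}L^{1/2})\bigr\}.
$$

*(ii) For every other regular $F$, we have $Q_3(d,\varepsilon)\asymp(d\varepsilon)\wedge\sqrt\varepsilon$.*

*(iii) If $F=\Phi$, then the lower bound in (i) holds, and $Q_3(d,\varepsilon)\le C\varepsilon^{1/6}L^{1/2}$.*

### 3.1 Overview of proof strategy

The upper bound in (i) comes from a dichotomy. If $\deg A\le n$, then about $n/\sqrt\varepsilon$ coordinates reproduce the maximum to within $\varepsilon$, and a union bound gives $n\sqrt\varepsilon$. Otherwise $W$ shares its moments up to order about $n$ with $\gamma_3$, which gives $\varepsilon+1/n$. The two bounds meet at $n=\varepsilon^{-1/4}$.

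For the lower bound we place order $n^2$ directions on each of $n$ great circles. We then move mass of order $n^{-2}$, up to logarithms, onto a thin arc along each circle. The projections are restored by adding signed measures built from regular polygons. The main work is to show that the negative parts of all these corrections fit under the density of $\gamma_3$.

### 3.2 Examples with specific marginal distributions

**Example 2** (Beta margins). The standardized $\mathrm{Beta}(a,b)$ law is regular for $a,b\ge2$. Its exponents in ranks $1,2,3,4$ are $1,\frac12,\frac14,0$ if $a=b$, and $1,1,\frac12,0$ if $a\ne b$.

**Example 3** (Uniform margins). A bounded density is not enough for Theorem 3. If $U$ is uniform on $S^2$, each $\langle a_i,U\rangle$ is uniform on $[-1,1]$ by Archimedes' theorem. The events $\{\langle a_i,U\rangle>1-\varepsilon\}$ can be made disjoint when $d\varepsilon\le c$. Hence $Q_3(d,\varepsilon)\asymp(d\varepsilon)\wedge1$ for uniform margins.

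## 4 Application to high-dimensional statistical inference

Let $F$ be regular or equal to $\Phi$. Suppose a statistic $Y\in\mathbb R^d$ is coupled to a vector $X$ with law in $\mathcal P_{d,m}(F)$, so that $\mathbb P(\|Y-X\|_\infty>\varepsilon)\le p$. Then

$$
\sup_{x\in\mathbb R}\Bigl|\mathbb P\Bigl(\max_{i\in[d]}Y_i\le x\Bigr)-\mathbb P(M\le x)\Bigr|\le p+Q_m(d,\varepsilon).
$$

The choice $Y_i=X_i-\varepsilon$ shows that the last term cannot be reduced. For $m\le3$, any coupling with $p,\varepsilon\to0$ therefore justifies critical values computed from $X$, whatever the copula and however fast $d$ grows. For $m\ge4$, the displayed distance is guaranteed to vanish only if also $d\varepsilon\to0$.

## 5 Proofs

### 5.1 Lemmas 1 and 2

*Proof of Lemma 1.* A spherical $F$ is symmetric, so assume that $f$ is even. By integration in polar coordinates, the signed density $-f'(|w|)/(2\pi|w|)$ on $\mathbb R^3$ has projection $F$ on every unit vector. Projections determine a finite signed measure. So $\gamma_3$ exists exactly when this density is non-negative, and then coincides with it.

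Likewise $\gamma_2$, when it exists, is the planar margin of this signed measure. Its density is continuous away from the origin by dominated convergence. In both cases we have a radial probability density that is continuous outside finitely many radii, which gives the shell. ∎

*Proof of Lemma 2.* Let $P_k(u):=\mathbb E[\langle u,W\rangle^k]$ and $\mu_k:=\mathbb E[X_1^k]$. For even $k\le n$, the homogeneous polynomial $P_k(u)-\mu_k|u|^k$ vanishes on $A$, and hence everywhere. For odd $k\le n$, the same holds for $P_k(u)^2-\mu_k^2|u|^{2k}$. The odd function $P_k$ has a zero on the sphere, so $\mu_k=0$ and $P_k\equiv0$. This proves (i).

For (ii), $F$ is regular, since $\Phi$ is spherical. Suppose that $\deg A\to\infty$ along a sequence of representations (2). The vectors $W$ are tight. By (i), each projection of a subsequential limit has the moments of $F$, and so has law $F$. The limit is rotation-invariant by the Cramér–Wold theorem, a contradiction. ∎

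### 5.2 Theorem 1

Let $g(t):=f_*(t\vee x)$ on $[x-h,x+\varepsilon]$ and $g:=0$ elsewhere, so that $g\le f$. We may assume $p:=\int g>0$. The function $g$ is constant on $[x-h,x]$ and non-increasing afterwards. By Khintchine's representation of monotone densities, $g/p$ is the density of $x-h+RV$, where $V$ is uniform on $[0,1]$ and $R\in[h,h+\varepsilon]$ is independent of $V$.

Let $U$ be uniform on $S^2$ and independent of $R$, and put $\eta:=4\sqrt{\varepsilon/h}$. A cap of Euclidean radius $\eta$ has probability at most $\eta^2/4$. A maximal $\eta$-separated subset of $S^2$ thus has at least $4/\eta^2\ge d$ points. Choose $u_1,\dots,u_d$ among them.

With probability $p$, set

$$
X_i:=x-h+R\,\frac{1+\langle u_i,U\rangle}2=x-h+R\Bigl(1-\frac{|U-u_i|^2}4\Bigr).
$$

Otherwise let all $X_i$ equal a single variable with density $(f-g)/(1-p)$. By Archimedes' theorem each $X_i$ has law $F$. In both cases $X_i=\langle(1,u_i),Z\rangle$ for a common $Z\in\mathbb R^4$, so the rank is at most four.

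In the first case every $X_i\le x+\varepsilon$, and $X_i>x$ forces $|U-u_i|<\eta/2$. These $d$ events are disjoint, and each has unconditional probability $\int_x^{x+\varepsilon}g$. This proves the first claim.

For the second, choose $x,h$ with $f\ge c$ on $[x-h,x+h]$. If $\varepsilon\le h/4$, apply the first claim with $d\wedge\lfloor h/(4\varepsilon)\rfloor$ coordinates. The rest follows from (3). ∎

### 5.3 Theorem 2

**Upper bounds.** If $m=1$, then $|A|\le2$. If $m=2$ and $F$ is not 2-spherical, then $|A|\le2\deg A\le C$ by Lemma 2. These cases follow from (3).

In general, let $m=2$ and $\eta:=\varepsilon/(1+|x|)$. Divide the circle into at most $C/\sqrt\eta$ arcs of length at most $\sqrt\eta$, and retain the first and last points of $A$ in each arc. Every $a\in A$ equals $\kappa b$, where $1\le\kappa\le1+\eta$ and $b$ is a convex combination of retained points. If $\langle a,W\rangle>x$, then $\langle b,W\rangle>x-\varepsilon$. On the event $\{x<M\le x+\varepsilon\}$, some retained coordinate therefore lies in $(x-\varepsilon,x+\varepsilon]$. This has probability at most

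$$
C\sqrt{(1+|x|)/\varepsilon}\,\bigl(F(x+\varepsilon)-F(x-\varepsilon)\bigr)\le C\sqrt\varepsilon .
$$

**Measures with vanishing projections.** In the lower bounds here and in Section 5.5, we rescale so that the density of $\gamma_m$ is at least $c$ on $\{\,||w|-1|\le20r\}$, for a fixed $r\le1/100$. Lemma 1 permits this, and interval lengths change only by a constant factor.

Let $\ell$ be uniform on $[r,2r]$, and let $\lambda_\theta$ be the law of $\ell v(\theta)$, where

$$
v(\theta):=(\sin\theta,1-\cos\theta)=2\sin(\theta/2)\,e_{\theta/2}.
$$

For odd $n$ define

$$
\sigma_n:=\sum_{j=0}^{2n-1}(-1)^j\lambda_{\pi j/n}.
$$

The term $j=0$ is the unit mass at the origin. We have $\langle e_\alpha,v(\theta)\rangle=\sin\alpha+\sin(\theta-\alpha)$. For $\alpha=\pi l/n$, the involution $j\mapsto n+2l-j \pmod{2n}$ preserves this value and reverses the parity of $j$. Hence

$$
\sigma_n\text{ has zero projection on }e_{\pi l/n}\text{ for every }l\in\mathbb Z.\tag{4}
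$$

To bound alternating sums, we use the uniform monotonicity theorem (van den Dries, 1998, Chapter 3). It says that the members of a semialgebraic family of functions of one variable are piecewise monotone, with a bounded number of pieces. An alternating sum of a monotone sequence is at most twice its largest absolute term. So, for $G$ in such a family and increasing $y_j$,

$$
\Bigl|\sum_j(-1)^jG(y_j)\Bigr|\le C\max_j|G(y_j)|.\tag{5}
$$

We always take $y=-\cot(\theta/2)$, in which $\sin\theta$ and $\cos\theta$ are rational. Each summand below is either explicitly semialgebraic or a multiple of the length of a bounded one-dimensional fibre of a semialgebraic set, which is again semialgebraic. The evaluation point, the numbers $n,N$ and the entries of any rotation are treated as real parameters. The constant in (5) does not depend on them.

For large odd $N$, let

$$
S:=\{p\in\mathbb R^2:1\le|p|\le1+N^{-2},\ |\arg p|\le r\},\qquad g:=N\,\mathbb I_S,\qquad \rho:=g*\sigma_N-g .
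$$

Then $\int g\ge2r/N$, and both $g$ and $\rho$ are supported within distance $6r$ of $(1,0)$. Define also

$$
D(p):=(|p|-1)_+\max_{\beta\in\frac{\pi}{2N}\mathbb Z}\bigl(1+N^2|\langle e_\beta,p\rangle-1|\bigr)^{-1/2}.
$$

**Lemma 3.** *We have*

$$
|\rho(p)|\le\frac{C}{1+N\,||p|-1|}+C\,D(p).\tag{6}
$$

*On $\{|p|\le2\}$, the function $D$ takes values in $[0,1]$ and is $CN^2$-Lipschitz. Its average there over rotations through a uniform angle in $[0,\pi/(2N)]$ is at most $CN^{-1/2}$.*

*Proof.* By (5), it suffices to prove the bound (6) for each $g*\lambda_\theta$ with $\theta=\pi j/N$ and $0<j<2N$. Put $v=v(\theta)$, so that $|v|\ge2/N$, and let $I:=\{p-\ell v:r\le\ell\le2r\}$. Then

$$
g*\lambda_\theta(p)=\frac{N}{r|v|}\,\operatorname{length}(I\cap S).
$$

We may assume that $I$ meets $S$.

Suppose $|v|\le1$. Then $I$ makes an angle of at most $\pi/6$ with the first axis, so the norm changes along $I$ at rate at least $1/2$. Hence $g*\lambda_\theta(p)\le C/(N|v|)$. Also $||p|-1|\le N^{-2}+2r|v|\le|v|$. This gives the first term of (6).

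Suppose $|v|>1$. The line containing $I$ is at distance $q=\langle e_\beta,p\rangle$ from the origin, for some $\beta\in\frac\pi{2N}\mathbb Z$. It meets the annulus $\{1\le|\cdot|\le1+N^{-2}\}$ in length at most $CN^{-2}(N^{-2}+|q-1|)^{-1/2}$. Thus

$$
g*\lambda_\theta(p)\le C\bigl(1+N^2|q-1|\bigr)^{-1/2}.
$$

If $|q-1|>r^2/100$, this is at most $C/N$, which the first term of (6) covers. Otherwise, $I\cap S$ lies within $r/2$ of the point of the line nearest the origin, while $p$ is at distance at least $r$ from $I$. Then $|p|^2\ge q^2+r^2/4\ge1+r^2/5$, and the bound is at most $CD(p)$.

The range and Lipschitz claims are immediate. For the average, we may take $|p|=1/\cos\psi$ with $0<\psi\le\pi/3$. If $\alpha\in[0,\pi]$ is the angle between $p$ and $e_\beta$, then

$$
|\langle e_\beta,p\rangle-1|=|p|\,|\cos\alpha-\cos\psi|\ge c\,\psi\,|\alpha-\psi|.
$$

Since $|p|-1\le C\psi^2$, we get $D(p)\le CN^{-1}\Delta^{-1/2}$, where $\Delta$ is the distance from $\{\arg p\pm\psi\}$ to $\frac\pi{2N}\mathbb Z$. The average of $\Delta^{-1/2}$ is at most $C\sqrt N$. ∎

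**Lower bound.** Let $F$ be 2-spherical. Lemma 3 gives $|\rho|\le C$, so for a small constant $c$ we have $\mu:=\gamma_2+c(g+\rho)\ge cg$. By (4), $\mu$ is a probability measure with projection $F$ on each of the $2N$ vectors $e_{\pi l/N}$. On $S$, the maximum of these projections lies in

$$
\bigl[\cos\tfrac{\pi}{2N},\ 1+N^{-2}\bigr].\tag{7}
$$

Hence $Q_2(2N,CN^{-2})\ge c/N$.

Now take the largest odd $N$ with $2N\le d\wedge\varepsilon^{-1/2}$. By (3), $Q_2(d,\varepsilon)\ge cN\varepsilon$, as required. If $d\wedge\varepsilon^{-1/2}$ is bounded, use $Q_2(d,\varepsilon)\ge c\varepsilon$ instead. ∎

### 5.4 Theorem 3: upper bounds

Use the representation (2) with $m=3$, and let $H(w):=\max_{a\in A}\langle a,w\rangle$.

**Lemma 4.** *For $0<\eta\le1/2$ there is $A'\subseteq A$ with $|A'|\le C\deg(A)\,\eta^{-1/2}\log(1/\eta)$ such that*

$$
\max_{a\in A'}\langle a,w\rangle\ge H(w)-21\eta|w|\qquad\text{for all }w\in\mathbb R^3.
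$$

*Proof.* Write $\operatorname{dist}$ for geodesic distance on $S^2$. We use two facts.

First, for $s\le1$, an $s$-separated subset of $A$ has at most $C\deg(A)/s$ points. Indeed, let $V$ be the zero set in the unit ball of $\mathbb R^3$ of a non-zero polynomial of degree $k$. By Wongkew (1993), the $s$-neighborhood of $V$ has volume at most $C\sum_{j=1}^3(ks)^j$. This volume is also bounded, so it is at most $Cks$. For a homogeneous polynomial vanishing on $A$, the neighborhood contains the disjoint tubes of radius $s/10$ around the segments $[a/2,a]$, with $a$ in the separated set. Each tube has volume at least $cs^2$.

Second, for $\delta\le s$, a convex polygon in a disc of radius $s$ lies within $\delta$ of the convex hull of at most $C\sqrt{s/\delta}$ of its vertices (cf. Dudley, 1974). To see this, cut its boundary greedily at vertices, so that each arc is a single edge or has length at most $\sqrt{s\delta}$ and total turning at most $\sqrt{\delta/s}$.

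We now construct $A'$, starting from a maximal $\sqrt\eta$-separated subset of $A$. For each power of two $s\in[\sqrt\eta,1]$, take a maximal $s/2$-separated set of centers $o\in A$. For each center put

$$
A_o:=\{a\in A:\operatorname{dist}(a,o)\le s/2\},\qquad \Gamma_o:=\{v\in S^2:\operatorname{dist}(v,o)=s\}.
$$

We want at most $Cs/\sqrt\eta$ points of $A_o$ that reproduce $\max_{a\in A_o}\langle a,v\rangle$ to within $\eta$ for all $v\in\Gamma_o$. The argument for the second fact gives them, in the following form. Parametrize $\Gamma_o$ by angle $\varphi$. Each function $\varphi\mapsto\langle a,v(\varphi)\rangle$ with $a\in A_o$ has first and second derivatives bounded by $s^2$. After adding $s^2\varphi^2/2$ to each, their upper envelope on $[0,2\pi]$ is convex, and its slope has total variation at most $Cs^2$. Cut $[0,2\pi]$ into at most $Cs/\sqrt\eta$ intervals of length at most $\sqrt\eta/s$, in whose interiors this slope varies by at most $s\sqrt\eta$. In each interval select a function that attains the envelope at an interior point. By convexity it lies above its tangent there, and so stays within $\eta$ of the envelope on that interval. Add the selected points to $A'$. By the first fact, each scale $s$ contributes at most $C\deg(A)/\sqrt\eta$ points.

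Let $u$ be a unit vector, let $a\in A$ be nearest to it, and put $\theta:=\operatorname{dist}(u,a)$. If $\theta\le4\sqrt\eta$, some $a'\in A'$ is within $5\sqrt\eta$ of $u$, and $\langle a-a',u\rangle\le25\eta/2$.

Otherwise take the power of two $s$ with $2s\le\theta<4s$, which lies in $[\sqrt\eta,1]$. Take a center $o$ at that scale with $a\in A_o$. A shortest geodesic from $a$ to $u$ crosses $\Gamma_o$ at some point $v$. Choose $a'\in A'\cap A_o$ with $\langle a',v\rangle\ge\langle a,v\rangle-\eta$. The distances from $v$ to $a$ and $a'$ lie in $[s/2,3s/2]$, where the sine is at least $s/3$. Thus $\operatorname{dist}(v,a')\le\operatorname{dist}(v,a)+3\eta/s$, and

$$
\operatorname{dist}(u,a')\le\theta+3\eta/s\le7s .
$$

It follows that $\langle a-a',u\rangle\le7s\cdot3\eta/s=21\eta$. ∎

Apply Lemma 4 with $\eta=\varepsilon/R$, where $R\ge1$. A union bound over $A'$ gives

$$
\mathbb P(x<M\le x+\varepsilon)\le C\deg(A)\sqrt{R\varepsilon}\,\log(R/\varepsilon)+\mathbb P(|W|>R).\tag{8}
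$$

For even $n$, put $b_n:=\mathbb E[X_1^n]^{1/n}\ge1$. Then $b_n\le C$ for regular $F$, and $b_n\le\sqrt n$ for $F=\Phi$.

**Lemma 5.** *In cases (i) and (iii), if $n$ is even and $\deg A>2n$, then*

$$
\mathbb P(x<M\le x+\varepsilon)\le C(\varepsilon+b_n/n).
$$

*Proof.* By Lemma 1, the density of $\gamma_3$ is at most $C|w|^{-1}e^{-|w|}$. The boundary of a convex set has area at most $4\pi s^2$ inside a ball of radius $s$. Summing over dyadic $s$, the integral of the density over any such boundary is at most $C$. Since $H$ is convex with $|\nabla H|=1$ almost everywhere, the coarea formula gives

$$
\gamma_3(|H-x|\le t)\le Ct\qquad\text{for all }t>0.\tag{9}
$$

Let $\mu$ be the law of $W$, and put $\tau:=n/(2eb_n)$. By Lemma 2 and Taylor's theorem,

$$
|\hat\mu(\xi)-\hat\gamma_3(\xi)|\le2(|\xi|b_n)^n/n!\le2^{1-n}\qquad\text{for }|\xi|\le\tau .
$$

Fix a Schwartz function $J\ge0$ such that $J\ge1$ on the unit ball and $\hat J$ is supported in the unit ball. Set $J_\tau:=\tau^3J(\tau\,\cdot)$ and

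$$
E:=\{|H-x|\le\varepsilon+1/\tau,\ |w|\le n+1/\tau\},\qquad G:=J_\tau*\mathbb I_E .
$$

As $H$ is 1-Lipschitz, $G\ge1$ on $\{|H-x|\le\varepsilon,\ |w|\le n\}$, and (9) gives

$$
\int G\,\mathrm d\gamma_3\le C\int J_\tau(v)\,(\varepsilon+1/\tau+|v|)\,\mathrm dv\le C(\varepsilon+1/\tau).
$$

By Fourier inversion, $|\int G\,\mathrm d(\mu-\gamma_3)|\le C\tau^3\operatorname{vol}(E)\,2^{-n}\le Cn^62^{-n}$. Finally, $\mathbb P(|W|>n)\le3/n^2$. Adding these three bounds proves the lemma. ∎

**Cases (i) and (iii).** We may assume that $\varepsilon$ is small. Let $k:=2\lceil L\rceil$. Choose an even $n\asymp\varepsilon^{-1/4}L^{-1/2}$ in case (i), and an even $n\asymp\varepsilon^{-1/3}L^{-1}$ in case (iii).

- If $\deg A\le2k$, use (8) with $R=\varepsilon^{-1/5}$ and $\mathbb P(|W|>R)\le3/R^2$. The bound is $CL^2\varepsilon^{2/5}$.
- If $2k<\deg A\le2n$, Lemma 2 gives $\mathbb E[|W|^k]^{1/k}\le3b_k$. Use (8) with $R=3eb_k$, for which $\mathbb P(|W|>R)\le e^{-k}\le\varepsilon$. The bound is $CnL\sqrt{b_k\varepsilon}$.
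- If $\deg A>2n$, Lemma 5 gives $C(\varepsilon+b_n/n)$.

Each is at most $C\varepsilon^{1/4}L^{1/2}$ in case (i), and at most $C\varepsilon^{1/6}L^{1/2}$ in case (iii). The bound $Cd\varepsilon$ is in (3).

**Case (ii).** By Theorem 2 we may assume that $A$ spans $\mathbb R^3$. Relabel so that $a_1,a_2,a_3$ maximize the absolute determinant among triples from $A$. By Cramer's rule, $X_i=\langle\tilde a_i,(X_1,X_2,X_3)\rangle$ with $\tilde a_i\in[-1,1]^3$. By Lemmas 1 and 2, the $\tilde a_i$ lie on an algebraic set of dimension at most one, defined by two equations of bounded degree.

The Yomdin–Gromov lemma (see Burguet, 2008) covers the part of such a set in the cube by boundedly many points and $C^2$ curves $\psi:(0,1)\to\mathbb R^3$ with $|\psi''|\le1$. Cut each parameter interval into at most $C/\sqrt\varepsilon$ pieces of length at most $\sqrt\varepsilon$. Retain the first and last $\tilde a_i$ on each piece, and any $\tilde a_i$ among the separate points. Every $\tilde a_i$ is then within $\varepsilon$ of the convex hull of at most $C/\sqrt\varepsilon$ retained vectors. Since $(X_1,X_2,X_3)$ is bounded, the retained coordinates have maximum at least $M-C\varepsilon$. A union bound gives $C\sqrt\varepsilon$. ∎

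### 5.5 Theorem 3: lower bounds

**Case (ii).** Choose $x,h$ with $f\ge c$ on $[x-2h,x+h]$. Let $U,V$ be independent and uniform on $[0,1]$. For large $n$ set

$$
Y_i:=x+n^{-2}V-h\bigl\{1-\cos\bigl(2\pi(U-i/n)\bigr)\bigr\},\qquad i\in[n].
$$

The arcsine law gives an interval of length $t$ mass at most $C\sqrt t$. So the common density of the $Y_i$ is at most $Cn$, and it is supported where $f\ge c$. Also $|\max_iY_i-x|\le Cn^{-2}$.

Take $X=Y$ with probability $c/n$. Otherwise make all coordinates equal, with the law that completes the margin to $F$. The rank is at most three, so $Q_3(n,Cn^{-2})\ge c/n$. Now use (3) with $n=\lfloor d\wedge\varepsilon^{-1/2}\rfloor$.

**Cases (i) and (iii).** It suffices to prove that, for large odd $n$,

$$
Q_3(2n^3,Cn^{-4})\ge\frac{c}{n\log^2n}.\tag{10}
$$

Indeed, take the largest odd $n$ with $2n^3\le d\wedge\varepsilon^{-3/4}$. Then (3) and (10) give $Q_3(d,\varepsilon)\ge cn^3\varepsilon/L^2$. If $d\wedge\varepsilon^{-3/4}$ is bounded, use $Q_3(d,\varepsilon)\ge c\varepsilon$.

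We keep the scaling and notation of Section 5.3, with $N:=n^2$ and $\theta_j:=\pi j/n$.

*Step 1: the directions.* Write $w=(y,z)\in\mathbb R^2\times\mathbb R$. For $0\le k<n$, define orthonormal coordinates $(t_k,s_k,z)$ by

$$
t_k:=\langle e_{\theta_k},y\rangle,\qquad s_k:=\langle e_{\theta_k+\pi/2},y\rangle .
$$

Given $\omega_k\in[0,\pi/(2N)]$, let $g_k,\rho_k,D_k$ be the functions $g,\rho,D$ rotated through $\omega_k$. We regard them as functions of $(t_k,z)$. We claim that the angles can be chosen so that

$$
\sum_{k=0}^{n-1}D_k(t_k-\tau,z)\le C\log n\qquad\text{whenever }|w|\le3/2\text{ and }|\tau|\le4r.\tag{11}
$$

Choose them independently and uniformly. For fixed $(w,\tau)$, Lemma 3 shows that the summands are independent, lie in $[0,1]$, and have total mean at most $Cn/\sqrt N=C$. The exponential of the sum thus has bounded mean. So the sum exceeds $21\log n$ with probability at most $Cn^{-21}$. It is $Cn^5$-Lipschitz in $(w,\tau)$, and a union bound over an $n^{-5}$-net of size $Cn^{20}$ proves (11).

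Fix such angles. Define $2n^3$ unit vectors $a_{kl}$ by

$$
\langle a_{kl},w\rangle:=\bigl\langle e_{\omega_k+\pi l/N},(t_k,z)\bigr\rangle,\qquad 0\le k<n,\quad0\le l<2N .
$$

*Step 2: a primitive of $\sigma_n$.* In the $(t,s)$-plane let $\Pi:=\sigma_n*(\delta_0\otimes\mathbb I_{[0,\infty)})$, so that $\partial_s\Pi=\sigma_n$. The vertices indexed by $j$ and $n-j$ have equal first coordinates and opposite signs, so their half-lines cancel outside a chord. Hence $\Pi$ is a finite signed measure supported within $4r$ of the origin. Taking Fourier transforms in (4) shows that

$$
\Pi\text{ has zero projection on }e_{\pi l/n}\text{ whenever }n\nmid l.\tag{12}
$$

Separating the terms $j=0,n$ gives $\Pi=\delta_0\otimes\chi+\Theta$. Here $\chi(s):=\mathbb P(0\le s<2\ell)$ and

$$
\Theta(t,s):=\sum_{j\ne0,n}\frac{(-1)^j}{r|\sin\theta_j|}\,
\mathbb I\Bigl\{\frac{t}{\sin\theta_j}\in[r,2r],\ s\ge t\tan\frac{\theta_j}2\Bigr\}.
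$$

A non-zero term has $|\sin\theta_j|\ge(2/n)\vee|t|$. Applying (5) to $0<j<n$ and to $n<j<2n$ gives

$$
|\Theta(t,s)|\le\frac{Cn}{1+n|t|}.\tag{13}
$$

*Step 3: the perturbation.* Define $u(s):=n\,\mathbb I_{[0,1/n]}(s)$ and $\kappa(s):=r^{-2}\,\mathbb I_{[r,5r]}(s)$. Write $g_k\otimes u$ for the function $g_k(t_k,z)u(s_k)$, and similarly for other products. Set

$$
\nu_k:=(g_k\otimes u)*\sigma_n+\bigl\{(g_k+\rho_k)\otimes\kappa\bigr\}*\Pi,
$$

where the convolutions act on $(t_k,s_k)$. The first term places mass on a thin arc, but creates a large negative density on a cylinder through that arc. The second term is there to cancel this.

The measure $\nu_k$ has zero projection on every $a_{k'l}$. For the first term this follows from (4). For the second it follows from (12) if $k'\ne k$. If $k'=k$, it follows from (4) with $N$ in place of $n$, since $g+\rho=g*\sigma_N$.

Let $\lambda$ be the uniform law on $[2r,4r]$. Since $n$ is odd, the term $j=n$ of $\sigma_n$ is $-\delta_0\otimes\lambda$. Therefore

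$$
\nu_k=g_k\otimes u+g_k\otimes(\kappa*\chi-u*\lambda)+E_k^1+E_k^2+E_k^3,\tag{14}
$$

where

$$
E_k^1:=\sum_{j\ne0,n}(-1)^j(g_k\otimes u)*\lambda_{\theta_j},\qquad
E_k^2:=\rho_k\otimes(\kappa*\chi),\qquad
E_k^3:=\bigl\{(g_k+\rho_k)\otimes\kappa\bigr\}*\Theta .
$$

The second term of (14) is non-negative. Indeed, $u*\lambda\le1/(2r)$ is supported in $[2r,5r]$, and $\kappa*\chi\ge1/r$ on that interval. All terms of (14) are supported in the ball $B_k$ of radius $20r$ about $(e_{\theta_k},0)$.

*Step 4: the errors.* Fix $w\in B_k$ and put $h_k:=|(t_k^2+z^2)^{1/2}-1|$. Since $|z|\le1/5$, Lemma 3 and the definition of $S$ will be used through the bounds

$$
\int g_k(t,z)\,\mathrm dt\le\frac CN,\qquad
\int_{1/2}^{2}\frac{\mathrm dt}{1+N|(t^2+z^2)^{1/2}-1|}\le\frac{C\log N}N.\tag{15}
$$

Apart from its sign, the $j$th term of $E_k^1(w)$ is

$$
\frac1r\int_r^{2r}g_k(t_k-\ell\sin\theta_j,z)\,u\bigl(s_k-\ell(1-\cos\theta_j)\bigr)\,\mathrm d\ell
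\le\frac{Cn}{N|\sin\theta_j|}=\frac{C}{n|\sin\theta_j|}.
$$

Suppose this term is non-zero, and recall that $|\sin\theta_j|\ge2/n$. If $\cos\theta_j\ge0$, then $|s_k|\le1/n+2r|\sin\theta_j|\le|\sin\theta_j|$. If $\cos\theta_j<0$, then $s_k\ge r$ and $h_k\le N^{-2}+2r|\sin\theta_j|\le|\sin\theta_j|$. By (5),

$$
|E_k^1(w)|\le\frac{C}{1+n|s_k|}+\frac{C\,\mathbb I\{s_k\ge r\}}{1+nh_k}.
$$

The function $\kappa*\chi$ is bounded and vanishes below $r$, so (6) gives

$$
|E_k^2(w)|\le\frac{C\,\mathbb I\{s_k\ge r\}}{1+nh_k}+C\,D_k(t_k,z).
$$

Finally, (6), (13) and (15) give

$$
|E_k^3(w)|\le\frac{C\log n}n+C\int_{-4r}^{4r}D_k(t_k-\tau,z)\,\frac{n\,\mathrm d\tau}{1+n|\tau|}.
$$

We now sum over those $k$ with $w\in B_k$. For these, $|y|\ge4/5$, and the angle between $y$ and $e_{\theta_k}$ is at most $1/4$. So the numbers $s_k$ are $c/n$-separated. Among the indices with $s_k\ge r$, the numbers $(t_k^2+z^2)^{1/2}=(|w|^2-s_k^2)^{1/2}$ are also $c/n$-separated. The terms not involving $D_k$ therefore sum to at most $C\log n$. By (11), the others sum to at most $C\log^2n$. We conclude that

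$$
\sum_k\nu_k\ge\sum_kg_k\otimes u-C\log^2n\cdot\mathbb I\{\,||w|-1|\le20r\}.
$$

*Step 5: the law of the maximum.* For a small constant $c$, the last display gives

$$
\mu:=\gamma_3+\frac{c}{\log^2n}\sum_k\nu_k\ \ge\ \frac{c}{\log^2n}\sum_kg_k\otimes u .
$$

By Step 3, $\mu$ is a probability measure with projection $F$ on every $a_{kl}$.

On the support of $g_k\otimes u$ we have $t_k\ge9/10$ and $0\le s_k\le1/n$. So $y$ is within angle $\pi/(2n)$ of $e_{\theta_k}$, and $|t_{k'}|\le t_k$ for all $k'$. Hence $\max_{k',l}\langle a_{k'l},w\rangle$ lies in the interval (7), whose length is at most $3n^{-4}$. Each $g_k\otimes u$ has mass at least $2r/n^2$. Under $\mu$, this interval therefore has probability at least $c/(n\log^2n)$. This proves (10). ∎

## 6 Conclusion

For regular or Gaussian margins, a bound on the covariance rank yields anti-concentration uniformly over dimensions and copulas exactly when that bound is at most three. For regular margins we found the rate in every rank, up to logarithms in Theorem 3(i). The positive results concern exact low rank, with no idiosyncratic noise.

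We have not determined the Gaussian exponent in rank three. The loss in our upper bound occurs in Lemma 5, where $n$ matched moments give resolution $1/n$ for bounded margins but only $n^{-1/2}$ for Gaussian ones. We also do not know whether the logarithms in Theorem 3(i) are necessary.
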